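# ON THE WORST CASE OF HOMOGENEOUS INTERIOR-POINT ALGORITHMS FOR SEMIDEFINITE PROGRAMS WITH ONE STRICTLY FEASIBLE SIDE

Claude

*Autonomous unpublished manuscript*

The homogeneous algorithms of Potra and Sheng for semidefinite programming (SDP) reach accuracy $\epsilon$ in $O(\sqrt n\ln(\rho^*\epsilon_0/\epsilon))$ iterations, where $\rho^*$ is the trace of an exact primal-dual solution and $\epsilon_0$ is the initial residual. We determine, up to one logarithmic factor, what remains of this bound when only the primal side is bounded. Consider feasible problems of large order $n$ with the constraint $\mathrm{Tr}(X)=1$ and data of bounded norm, and let $2^{-n/3}\le\epsilon\le1$. The worst-case iteration count of the predictor-corrector algorithm then lies between $\Omega(n/(\epsilon\ln(n/\epsilon)))$ and $O(n/\epsilon)$. For the short-step algorithm both bounds are multiplied by $\sqrt n$. The upper bounds extend to all feasible primal-dual pairs with one strictly feasible side, even if no primal-dual solution exists. On an explicit solvable problem of order $O(\ln(1/\epsilon))$, the homogeneous algorithms need $\Omega(1/(\epsilon\ln(1/\epsilon)))$ iterations, while the non-homogeneous predictor-corrector algorithm needs $O(\ln^2(1/\epsilon))$. All results refer to the standard starting point and to accuracy measured by residuals and complementarity.

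*Keywords:* Semidefinite programming; homogeneous model; iteration complexity; lower bound; Slater condition

## 1 INTRODUCTION

We study the semidefinite program

$$(P)\quad \min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\tag{1.1}$$

together with its dual

$$(D)\quad \max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.\tag{1.2}$$

All matrices are symmetric of order $n$, and the $A_i$ are linearly independent. A *solution* is a feasible triple $(X^*,y^*,S^*)$ with $X^*\bullet S^*=0$. A triple with $X,S\succeq0$ is an *$\epsilon$-approximate solution* if

$$X\bullet S\le\epsilon,\qquad \max_i|b_i-A_i\bullet X|\le\epsilon,\qquad \Big\|C-\sum_i y_iA_i-S\Big\|_F\le\epsilon .\tag{1.3}$$

The homogeneous method for linear programming [18, 17] was carried over to SDP by Potra and Sheng [11], De Klerk, Roos and Terlaky [3], and Luo, Sturm and Zhang [6]. If a solution exists, the two algorithms of [11] attain (1.3) in

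$$O\big(\sqrt n\ln(\rho^*\epsilon_0/\epsilon)\big)\tag{1.4}$$

iterations, where $\rho^*=\mathrm{Tr}(X^*+S^*)$. Nesterov, Todd and Ye [9] and Karimi and Tunçel [5] gave bounds in terms of feasibility measures. The work closest to ours is that of Freund [4], who showed that a standard stopping rule for the homogeneous model implicitly involves the sizes of both the primal and the dual $\epsilon$-optimal solutions.

In many applications only one side is under control. Let $\mathcal T_n$ be the class of feasible problems (1.1) with

$$A_1=I,\quad b_1=1,\quad \|C\|\le2,\quad \|A_i\|\le2\ \ (i=1,\dots,m).$$

The dual of such a problem is strictly feasible, but its optimal solutions may be huge or may not exist. Nevertheless, a standard regularization attains (1.3) on $\mathcal T_n$ in $O(\sqrt n\ln(n/\epsilon))$ iterations (see Section 9). One may therefore hope to remove $\mathrm{Tr}(S^*)$ from (1.4).

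We show that it can be removed, but only at the price of replacing $\ln(1/\epsilon)$ by essentially $1/\epsilon$. For large $n$ and $2^{-n/3}\le\epsilon\le1$, the worst-case iteration counts over $\mathcal T_n$ satisfy the following bounds (Theorems 5.2 and 7.2).

| Algorithm of [11] | Lower bound | Upper bound |
|---|---|---|
| predictor-corrector | $\Omega\big(n/(\epsilon\ln(n/\epsilon))\big)$ | $O(n/\epsilon)$ |
| short-step | $\Omega\big(n^{3/2}/(\epsilon\ln(n/\epsilon))\big)$ | $O(n^{3/2}/\epsilon)$ |

The upper bounds are special cases of a result for feasible pairs with one strictly feasible side. The hard problems depend on $\epsilon$. They have strictly complementary solutions, and their entries belong to $\{0,\pm1,-\frac12,-\frac14\}$.

The obstruction lies in the model and its stopping test. On a problem of order $O(\ln(1/\epsilon))$, every point that satisfies the invariants of the homogeneous iteration and passes the test has homogenizing variable $\tau\le e^{-1/(200\epsilon)}$ (Theorem 4.2). On the same problem the non-homogeneous algorithm of [12] needs only $O(\ln^2(1/\epsilon))$ iterations (Theorem 8.1). Thus the advantage of homogenization reported in [11] can be reversed by an exponential factor.

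Our example uses repeated squaring, a device due to Khachiyan (see [10]) that also appears in Sturm's work on error bounds [15]. Slow convergence of central paths, measured by the distance to the limit, is studied in [2, 14]. The exponential lower bound of [1] for linear programming relies on coefficients of exponential length. None of these results bounds the time needed to reach (1.3) with small data. A large $\rho^*$ is also not enough for this purpose, since our upper bounds do not involve $\rho^*$. To our knowledge, neither the lower nor the upper bounds above were known. Counting iterations by an integral along the central path is an idea of Sonnevend, Stoer and Zhao [13].

We use the following notation:

$N=n+1$;
$G_1\bullet G_2=\mathrm{Tr}(G_1^TG_2)$ and $G_1\circ G_2=(G_1G_2+G_2G_1)/2$;
$\|\cdot\|$, $\|\cdot\|_F$: the spectral and the Frobenius norm;
$\|H\|_B=\|B^{-1/2}HB^{-1/2}\|_F$ for $B\succ0$;
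$\tilde X=\mathrm{diag}(X,\tau)$, $\tilde S=\mathrm{diag}(S,\kappa)$, $\tilde U=\mathrm{diag}(U,\Delta\tau)$, $\tilde V=\mathrm{diag}(V,\Delta\kappa)$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend at most on the neighborhood radii $\alpha,\beta,\sigma$.

## 2 THE HOMOGENEOUS MODEL AND ITS ALGORITHMS

Let $\mathcal H_0$ be the linear space of all pairs $(\tilde X,\tilde S)$ such that, for some $y$,

$$A_i\bullet X=\tau b_i\ \ (i=1,\dots,m),\qquad \sum_i y_iA_i+S=\tau C,\qquad \kappa=b^Ty-C\bullet X .$$

The form $\tilde X\bullet\tilde S$ vanishes on $\mathcal H_0$. Hence any two elements of $\mathcal H_0$ satisfy

$$\tilde X_1\bullet\tilde S_2+\tilde X_2\bullet\tilde S_1=0.\tag{2.1}$$

For $0<\mu\le1$ put

$$\mathcal M(\mu)=\{(\tilde X,\tilde S):\ \tilde X,\tilde S\succ0,\ \ (\tilde X-\mu I,\tilde S-\mu I)\in\mathcal H_0,\ \ \tilde X\bullet\tilde S=N\mu\},$$

and let $\mathcal M$ be the union of these sets. Expanding $(\tilde X-\mu I)\bullet(\tilde S-\mu I)=0$ gives, as in [11, Lemma 4.3],

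$$\mathrm{Tr}(\tilde X+\tilde S)=N(1+\mu)\le2N .\tag{2.2}$$

For $0<\sigma<1$, the neighborhood $\mathcal N(\sigma)$ consists of the points of $\mathcal M$ with $\|\tilde X^{1/2}\tilde S\tilde X^{1/2}-\mu I\|_F\le\sigma\mu$.

All algorithms start at $(I,I)\in\mathcal M(1)$. At a point of $\mathcal M(\mu)$, a search direction with parameter $\xi\in[0,1]$ solves

$$H_P(XV+US)=\xi\mu I-H_P(XS),\tag{2.3a}$$
$$\kappa\Delta\tau+\tau\Delta\kappa=\xi\mu-\tau\kappa,\tag{2.3b}$$
$$(\tilde U+(1-\xi)\mu I,\ \tilde V+(1-\xi)\mu I)\in\mathcal H_0 .\tag{2.3c}$$

Here $P$ is nonsingular and $H_P(Z)$ is the symmetric part of $PZP^{-1}$. The choice $P=X^{-1/2}$ gives the HKM direction analyzed in [11].

By a *Newton step* we mean a step of length $\theta\in(0,1]$ along any such direction that preserves positive definiteness. It ends in $\mathcal M(\mu_+)$ with $\mu_+=(1-\theta(1-\xi))\mu$. This is [11, Theorem 4.1], whose proof uses only the trace of (2.3a) and so applies to every $P$. By (2.3b),

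$$\frac{\tau_+}{\tau}+\frac{\kappa_+}{\kappa}=2-\theta+\frac{\theta\xi\mu}{\tau\kappa}\ge1 .\tag{2.4}$$

With a point of $\mathcal M(\mu)$ we associate

$$t=\mu/\tau,\qquad \nu=\mu/\tau^2,\qquad \hat X=X/\tau,\qquad \hat S=S/\tau .$$

Then $\hat X\bullet\hat S\le N\nu$, and $(\hat X,\hat S)$ is feasible for the *$t$-shifted problem*, in which $b$ and $C$ are replaced by

$$b_i^t=(1-t)b_i+t\,\mathrm{Tr}(A_i),\qquad C^t=(1-t)C+tI .$$

Put $\epsilon_1=\max\{\|C-I\|_F,\ \max_i|b_i-\mathrm{Tr}(A_i)|\}$ and $\epsilon_0=\max\{N,\epsilon_1\}$. The stopping test of [11] reads

$$E=\max\{\epsilon_1t,\ N\nu\}\le\epsilon .\tag{2.5}$$

It guarantees (1.3) for the normalized iterate. By (2.2),

$$t=\nu\tau\le2N\nu,\qquad N\nu\le E\le2\epsilon_0N\nu .\tag{2.6}$$

We need the following facts from [11, Sections 5 and 6]. Both algorithms use the HKM direction.

**Algorithm SS** (short-step) takes $\theta=1$ and $\xi=1-0.3/\sqrt N$. Its iterates lie in $\mathcal N(0.3)$.

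**Algorithm PC** (predictor-corrector) has fixed radii $\alpha<\beta$, for instance $0.25$ and $0.41$. From a point of $\mathcal N(\alpha)$ it takes the longest step with $\xi=0$ whose whole segment stays in $\mathcal N(\beta)$. A full step with $\xi=1$ then returns to $\mathcal N(\alpha)$. The predictor steplength satisfies $\bar\theta=\Omega(1/\sqrt n)$ and

$$\bar\theta\ge\frac{2}{1+\sqrt{1+4\delta/(\beta-\alpha)}},\qquad \delta=\frac1\mu\|\tilde X^{-1/2}\tilde U\tilde V\tilde X^{1/2}\|_F .\tag{2.7}$$

We count iterations until (2.5) holds. The algorithms may also quit when $\tau$ is small. We disregard that exit, since it returns no approximate solution.

Each $\mathcal M(\mu)$ contains exactly one point $(\tilde X(\mu),\tilde S(\mu))$ with $\tilde X(\mu)\tilde S(\mu)=\mu I$, and this point depends smoothly on $\mu$. These points form the central path of the strictly feasible self-dual embedding [3, 6]. We write $\tau(\mu),\kappa(\mu),\nu(\mu)$ for the corresponding values. The next lemma is standard (compare [7]).

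**LEMMA 2.1.** *For each $\sigma\in(0,1)$ there is $\Gamma=\Gamma(\sigma)\ge1$ such that every point of $\mathcal N(\sigma)\cap\mathcal M(\mu)$ satisfies*

$$\Gamma^{-1}\tilde X(\mu)\preceq\tilde X\preceq\Gamma\tilde X(\mu),\qquad \|\tilde X-\tilde X(\mu)\|_{\tilde X(\mu)}\le\Gamma,$$

*and the same inequalities with $\tilde S$ in place of $\tilde X$.*

*Proof* By (2.1) and (2.2), $\tilde X\bullet\tilde S(\mu)+\tilde X(\mu)\bullet\tilde S=2N\mu$. So the $2N$ eigenvalues $\lambda$ of $\tilde X(\mu)^{-1}\tilde X$ and $\tilde S(\mu)^{-1}\tilde S$ sum to $2N$. Let $1+e_i$ be the eigenvalues of $\tilde X\tilde S/\mu$, so that $\sum e_i=0$ and $\sum e_i^2\le\sigma^2$. Then

$$\sum_\lambda(\lambda-1-\ln\lambda)=\sum_i\big(e_i-\ln(1+e_i)\big)\le\frac{\sigma^2}{2(1-\sigma)} .$$

Thus all $\lambda$ lie in a compact subinterval of $(0,\infty)$ depending only on $\sigma$. On that interval $(\lambda-1)^2=O(\lambda-1-\ln\lambda)$. □

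**LEMMA 2.2.** *Let $X^\circ$ and $(y^\circ,S^\circ)$ be feasible for (P) and (D). Put $G=X^\circ\bullet S^\circ$, and let $R\ge1+\mathrm{Tr}(X^\circ+S^\circ)$. Every point of $\mathcal M(\mu)$ satisfies*

$$X\bullet S^\circ+X^\circ\bullet S+\kappa\le G\tau+R\mu .\tag{2.8}$$

*Moreover, $\tau(\mu)\le1/(2R)$ implies $\nu(\mu)\le2G$.*

*Proof* Apply (2.1) to $(\tilde X-\mu I,\tilde S-\mu I)$ and $(\mathrm{diag}(X^\circ,1),\mathrm{diag}(S^\circ,-G))$ to get (2.8). On the central path $\kappa/\tau=\nu$, so (2.8) gives $\nu\le G+R\tau\nu$. □

All problems below are primal and dual feasible. If a predictor step reaches $\mu=0$, then (2.4) and (2.8) give $\tau_+>0$. The endpoint then yields a solution, and a slightly shorter step already passes (2.5). We may therefore assume that all iterates have $\mu>0$.

For a problem in $\mathcal T_n$ we take any feasible $X^\circ$ and $S^\circ=C+3I$. This gives

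$$I\preceq S^\circ\preceq5I,\qquad G\le5,\qquad R=5N,\qquad \epsilon_0\le2N .\tag{2.9}$$

## 3 A FAMILY OF TRACE-CONSTRAINED PROBLEMS

Let $r\ge4$, $M=2^r$ and $n=2r+1$. Denote the consecutive diagonal blocks of $X$ by

$$X_j=\begin{pmatrix}p_j&x_j\\ x_j&w_j\end{pmatrix},\qquad j=1,\dots,r,$$

and its last diagonal entry by $z$. Our problem is

$$(P_r)\quad\min\Big\{-p_r-x_r-\frac z4:\ \ \mathrm{Tr}(X)=1,\ \ p_1=0,\ \ p_{j+1}-p_j-x_j=0\ (1\le j<r),\ \ X\succeq0\Big\}.$$

It belongs to $\mathcal T_n$. Let $(\hat X,\hat S)$ be feasible for its $t$-shifted version, where $0\le t\le1$, and keep the names $p_j,x_j,z$ for the entries of $\hat X$. The matrices of the linking constraints have trace zero, so

$$\mathrm{Tr}(\hat X)=1+2rt,\qquad p_1=t,\qquad p_{j+1}=p_j+x_j .\tag{3.1}$$

The dual equations say that, for free parameters $\eta,\lambda_1,\dots,\lambda_r$ and with $\lambda_{r+1}=1-t$,

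$$\hat S=\mathrm{diag}\Big(\hat S_1,\dots,\hat S_r,\ \eta-\frac{1-t}4\Big),\qquad \hat S_j=\begin{pmatrix}\eta+\lambda_j-\lambda_{j+1}&-\lambda_{j+1}/2\\ -\lambda_{j+1}/2&\eta\end{pmatrix}.$$

The multiplier of the trace constraint is $t-\eta$. We have $\eta>0$ whenever $t<1$ or $\hat S\succ0$, and only these cases will occur. Put

$$\zeta_j=\frac12+\frac{\lambda_j}{4\eta},\qquad \Lambda=4\eta\zeta_1,\qquad \phi(\eta)=\frac12+\frac{1-t}{4\eta}=\zeta_{r+1}.$$

Then

$$\hat S_j=\eta\begin{pmatrix}1+4\zeta_j-4\zeta_{j+1}&1-2\zeta_{j+1}\\ 1-2\zeta_{j+1}&1\end{pmatrix},\qquad \det\hat S_j=4\eta^2(\zeta_j-\zeta_{j+1}^2).\tag{3.2}$$

Summing the traces, and using (3.1) with $\lambda_1=\Lambda-2\eta$, we find

$$\mathrm{Tr}(\hat S)=\Lambda+(2r-1)\eta-\tfrac54(1-t),\tag{3.3}$$
$$\hat X\bullet\hat S=(1-t)\,C\bullet\hat X+\big(1+(2r-2)t\big)\eta+t\Lambda .\tag{3.4}$$

Call a pair $(\eta,\Lambda)$ with $\eta>0$ *admissible* if

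$$\eta\ge(1-t)/4\qquad\text{and}\qquad\Lambda\ge4\eta\,\phi(\eta)^M .$$

**LEMMA 3.1.** *A pair $(\eta,\Lambda)$ with $\eta>0$ comes from a dual feasible $\hat S$ if and only if it is admissible. If $(\hat X,\hat S)$ is feasible and $(\eta',\Lambda')$ is admissible, then*

$$\big(1+(2r-2)t\big)(\eta-\eta')+t(\Lambda-\Lambda')\le\hat X\bullet\hat S .\tag{3.5}$$

*Proof* By (3.2), $\hat S_j\succeq0$ if and only if $\zeta_j\ge\zeta_{j+1}^2$. This proves the first assertion. For the second, let $\hat S'$ be a dual feasible matrix with parameters $(\eta',\Lambda')$. By (3.4), the left side of (3.5) equals $\hat X\bullet\hat S-\hat X\bullet\hat S'$, and $\hat X\bullet\hat S'\ge0$. □

For $t=0$, let $X^*$ have $z=1$ as its only nonzero entry. Together with any dual feasible point having $\eta=1/4$, it forms a solution with value $-1/4$. Choosing $\zeta_j>\zeta_{j+1}^2$ for all $j$ makes this solution strictly complementary.

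## 4 A LOWER BOUND FOR THE GENERIC ALGORITHM

Consider a point of $\mathcal M(\mu)$ for $(P_r)$ with $t\le1$. Inserting (3.1) and (3.3) into (2.2) gives

$$\tau\Lambda+(2r-1)\tau\eta+\tfrac34(\tau-\mu)+\kappa=N .\tag{4.1}$$

In particular,

$$\tau\Lambda\le N,\qquad t\Lambda\le N\nu .\tag{4.2}$$

The second inequality is the restriction imposed by homogenization: the shift times the size of the dual iterate cannot exceed the gap. No centrality is assumed in the next lemma.

**LEMMA 4.1.** *If a point of $\mathcal M$ for $(P_r)$ satisfies $N\nu\le1/(16M)$, then*

$$\mathrm{Tr}(\hat S)\ge\tfrac14(3/2)^M,\qquad \tau\le4N(2/3)^M\le e^{-M/6}.$$

*Proof* By (2.6), $t\le1/64$. Put $\eta'=\eta M/(M+1)$. Then $\phi(\eta')\le(1+1/M)\phi(\eta)$, and so $4\eta'\phi(\eta')^M\le e\Lambda$.

Suppose that $\eta'\ge(1-t)/4$. Then $(\eta',e\Lambda)$ is admissible, and (3.5) and (4.2) give

$$\frac{63}{256M}\le\frac{\eta'}M=\eta-\eta'\le\hat X\bullet\hat S+(e-1)t\Lambda\le eN\nu\le\frac e{16M},$$

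which is false. Hence $\eta'<(1-t)/4$, that is, $\phi(\eta)>\frac32-\frac1{M+1}$.

Bernoulli's inequality now gives $\phi(\eta)^M\ge\frac13(3/2)^M$. Since $4\eta\ge63/64$, we get $\Lambda\ge\frac14(3/2)^M$. By (3.3) and (4.2), $\mathrm{Tr}(\hat S)\ge\Lambda$ and $\tau\le N/\Lambda$. Finally, $\ln(8r+8)\le(\ln\frac32-\frac16)2^r$ for $r\ge4$. □

**THEOREM 4.2.** *Let $0<\epsilon\le2^{-8}$ and $r=\lfloor\log_2(1/(16\epsilon))\rfloor$. Every point of $\mathcal M$ for $(P_r)$ that passes (2.5) has $\tau\le e^{-1/(200\epsilon)}$.*

*Let a sequence in $\mathcal M$ start at $(I,I)$ and first pass (2.5) at index $K$, and let $\omega\in(0,1)$.*

*(i) If it consists of Newton steps and $\tau_k\kappa_k\ge\omega\mu_k$ for all $k$, then*

$$K=\Omega\Big(\frac1{\epsilon\ln(1/(\omega\epsilon))}\Big).$$

*(ii) If its steps are arbitrary and $\tau_{k+1}\ge\omega\tau_k$ for all $k$, then $K\ge1/(200\,\epsilon\ln(1/\omega))$.*

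*Proof* We have $1/(32\epsilon)<M\le1/(16\epsilon)$. So the first assertion follows from Lemma 4.1, and it implies (ii).

In case (i), (2.2) gives $\mu_k\le\tau_k\kappa_k/\omega\le2N\tau_k/\omega$. By (2.8) and (2.9), it follows that $\tau_k+\kappa_k\le11N^2\tau_k/\omega$ for all $k$. For $k<K$, (2.6) gives $\kappa_k/\tau_k\ge\omega\nu_k>\omega\epsilon/(4N^2)$. Using (2.4), we obtain

$$\frac{11N^2}{\omega}\,\tau_{k+1}\ge\tau_{k+1}+\kappa_{k+1}\ge\min\{\tau_k,\kappa_k\}\ge\frac{\omega\epsilon}{4N^2}\,\tau_k .$$

Since $N=O(\ln(1/\epsilon))$, each step decreases $\ln\tau$ by $O(\ln(1/(\omega\epsilon)))$. □

The condition on $\tau_k\kappa_k$ in (i) is the one under which the generic algorithm is analyzed in [11, Theorem 4.4]. It holds for Algorithms PC and SS. The condition in (ii) holds whenever each step covers at most the fraction $1-\omega$ of the distance to the boundary.

For example, $(P_{25})$ has order 51 and 26 constraints. By Lemma 4.1, passing (2.5) with $\epsilon=10^{-9}$ requires $\tau<10^{-5\,900\,000}$. A method that stays in $\mathcal M$ and moves at most 99% of the way to the boundary therefore needs more than 2.9 million steps.

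## 5 LOWER BOUNDS FOR PATH-FOLLOWING ALGORITHMS

Near the central path we can gain a factor of order $n$. We first show that $\nu(\mu)$ has a long plateau.

**LEMMA 5.1.** *For all sufficiently large $r$, the central path of $(P_r)$ has the following properties:*

*(i) if $\tau(\mu)>e^{-M/6}$, then $\nu(\mu)\ge1/(64rM)$;*

*(ii) if $\tau(\mu)\le1/M$, then $\nu(\mu)\le64/(rM)$.*

*Proof* Part (i) follows from Lemma 4.1, because $N\le4r$.

In case (ii), Lemma 2.2 and (2.9) give $\nu\le10$, so $\kappa=t=\nu\tau\le10/M$. Since $\hat X\hat S=\nu I$, equation (3.4) yields

$$\eta\le n\nu+2(1+2rt).\tag{5.1}$$

Thus $\eta=O(r)$, and (4.1) shows that $r+2\le\tau\Lambda\le2r+2$ for large $r$.

Put $p_{r+1}=p_r+x_r$. From $\hat X_j=\nu\hat S_j^{-1}$ and (3.2) we obtain, for $1\le j\le r$,

$$4\eta p_j(\zeta_j-\zeta_{j+1}^2)=\nu,\qquad p_{j+1}=2\zeta_{j+1}p_j,\qquad \mathrm{Tr}(\hat X_j)=2p_j-2p_{j+1}+4\zeta_jp_j .$$

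The numbers $a_j=4\eta\zeta_jp_j/\nu$ therefore satisfy $a_1=\tau\Lambda$ and $a_{j+1}=2a_j-2$. Hence

$$a_{r+1}=2+M(a_1-2)\ge rM,\qquad \sum_{j=1}^ra_j=a_{r+1}-a_1+2r\ge a_{r+1}-2 .$$

Summing the traces of the blocks gives

$$1+2rt\ \ge\ \frac\nu\eta\Big(a_{r+1}\Big(1-\frac1{2\zeta_{r+1}}\Big)-2\Big)\ \ge\ \frac\nu\eta\Big(\frac{(1-t)rM}{2\eta+1}-2\Big).$$

For large $r$ this implies $\nu\le2\eta(2\eta+1)/(rM)$. With $\eta=O(r)$ we get $\nu=O(r/M)$. Then (5.1) improves to $\eta\le3$, and so $\nu\le42/(rM)$. □

For $n>2r+1$, define $(P_{r,n})\in\mathcal T_n$ by enlarging $X$ with a diagonal block $Y$ of order $n-2r-1$. This block has zero cost, is included in the trace constraint, and is subject to the new constraint $\mathrm{Tr}(Y)=0$. For $n=2r+1$ put $(P_{r,n})=(P_r)$.

The new dual block is an arbitrary multiple of $I$ and does not affect $b^Ty$. Hence $(P_{r,n})$ still has a strictly complementary solution. Its central path is obtained from that of $(P_r)$ by appending $\mu I$ to $X(\mu)$ and $I$ to $S(\mu)$. In particular $\tau(\mu)$ and $\nu(\mu)$ are unchanged, and Lemma 5.1 remains valid.

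**THEOREM 5.2.** *For each $\sigma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $2^{-n/3}\le\epsilon\le1$, then there is an $r$ such that every sequence of Newton steps for $(P_{r,n})$ that starts at $(I,I)$ and has its iterates in $\mathcal N(\sigma)$ satisfies*

$$\hat X^k\bullet\hat S^k>\epsilon\qquad\text{for all}\quad k\le\frac{c\,n}{\epsilon\ln(n/\epsilon)} .$$

*For $\sigma=0.3$ and Algorithm SS, the same holds for all $k\le c\,n^{3/2}/(\epsilon\ln(n/\epsilon))$.*

*Proof* Let $\Gamma=\Gamma(\sigma)$, and let $r$ be the largest integer with $r2^r\le n/(200\Gamma^2\epsilon)$. Then $2^r\le n2^{n/3}/200\le2^{(n-1)/2}$, so $2r+1\le n$. For large $n_0$, Lemma 5.1 applies and $M=\Omega(n/(\epsilon\ln(n/\epsilon)))$.

Call an index $k$ *early* if $\tau_k>\Gamma e^{-M/6}$. For such $k$, Lemmas 2.1 and 5.1(i) show that both $\nu_k$ and $\kappa_k/\tau_k$ are at least $1/(64\Gamma^2rM)$. Since $\tau_k\kappa_k\le2\mu_k$, we get

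$$\hat X^k\bullet\hat S^k\ge(n-1)\nu_k>\epsilon .$$

Suppose that $k$ is early and $\tau_{k+1}\le1/(\Gamma M)$. Lemmas 2.1 and 5.1(ii) give $\kappa_{k+1}/\tau_{k+1}\le64\Gamma^2/(rM)$. Hence

$$\frac{\kappa_{k+1}}{\kappa_k}\le4096\,\Gamma^4\,\frac{\tau_{k+1}}{\tau_k}.$$

By (2.4), $\tau_{k+1}\ge\tau_k/\Gamma_1$, where $\Gamma_1=1+4096\Gamma^4$. So for every early $k$,

$$\tau_{k+1}\ge\min\{1/(\Gamma M),\ \tau_k/\Gamma_1\}.$$

The first index $k$ that is not early thus satisfies $\Gamma_1^{-k}/(\Gamma M)\le\Gamma e^{-M/6}$. This gives $k=\Omega(M)$.

For Algorithm SS, suppose that $\hat X^k\bullet\hat S^k\le\epsilon$. Then $k$ is not early and $\nu_k\le1$, so $\mu_k\le\tau_k^2\le\Gamma^2e^{-M/3}$. Since $\mu_k\ge e^{-k/\sqrt N}$, we conclude that $k=\Omega(\sqrt n\,M)$. □

Each iteration of Algorithm PC consists of two Newton steps ending in $\mathcal N(\beta)$, so the theorem applies to it with $\sigma=\beta$.

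## 6 AN INTEGRAL ESTIMATE ALONG THE CENTRAL PATH

We return to a general problem and show that a plateau of $\nu(\mu)$ cannot be much longer than the one above. In this section all variables are evaluated on the central path. A prime denotes $d/d\mu$, and $s=\ln(1/\mu)$. Put

$$\Theta=\mu\,\tilde S^{-1/2}\tilde S'\tilde S^{-1/2},\qquad q=\|\Theta\|_F^2 .$$

Differentiating $\tilde X=\mu\tilde S^{-1}$ gives $\mu\tilde X^{-1/2}\tilde X'\tilde X^{-1/2}=I-\Theta$. The pairs $(\tilde X'-I,\tilde S'-I)$ and $(\tilde X'',\tilde S'')$ lie in $\mathcal H_0$. With (2.2), this shows that $\tilde X'\bullet\tilde S'=\tilde X''\bullet\tilde S''=0$. We obtain the familiar identities (compare [8])

$$\mathrm{Tr}(\Theta)=q,\qquad \|I-\Theta\|_F^2=N-q,\qquad \|I-2\Theta\|_F^2=N .\tag{6.1}$$

Since $\nu=\kappa^2/\mu$ and $\Theta_{NN}=\mu\kappa'/\kappa$, we also have

$$\frac{d\ln\nu}{ds}=1-2\Theta_{NN},\qquad \Big|\frac{d\ln\nu}{ds}\Big|\le\sqrt N .\tag{6.2}$$

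Define $\chi=\big(1+\min\{q,N-q\}\big)^{1/2}$.

**LEMMA 6.1.** *The function $1/\chi$ is Lipschitz in $s$ with constant 6.*

*Proof* Let $\Xi=\mu^2\tilde S^{-1/2}\tilde S''\tilde S^{-1/2}$. A second differentiation gives

$$\mu\tilde S^{1/2}\tilde X''\tilde S^{1/2}=-2(\Theta-\Theta^2)-\Xi .$$

As $\tilde X''\bullet\tilde S''=0$, it follows that $\|\Xi\|_F\le2\|\Theta-\Theta^2\|_F$. Differentiating $q=\mu^2\,\mathrm{Tr}\big((\tilde S^{-1}\tilde S')^2\big)$, we get

$$|\mu q'|=2\,|\Theta\bullet(\Theta-\Theta^2+\Xi)|\le6q(1+\sqrt q)\le12(1+q)^{3/2}.$$

So $(1+q)^{-1/2}$ is 6-Lipschitz in $s$. Exchanging $\tilde X$ and $\tilde S$ gives the same for $(1+N-q)^{-1/2}$. The maximum of these two functions is $1/\chi$. □

**Assumption A.** There are feasible points $X^\circ$ of (P) and $(y^\circ,S^\circ)$ of (D), and a number $R\ge\max\{2,\,1+\mathrm{Tr}(X^\circ+S^\circ)\}$, such that $S^\circ\succeq I/R$ or $X^\circ\succeq I/R$. We put $G=X^\circ\bullet S^\circ$.

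Such points and such an $R$ exist whenever both problems are feasible and one of them is strictly feasible.

**LEMMA 6.2.** *Let Assumption A hold. Suppose that $\nu\ge\nu_0>0$ on an interval $[s_1,s_2]\subset[0,\infty)$ with $e^{-s_1}\le\nu_0R^{-8}$. Then*

$$\int_{s_1}^{s_2}\chi^2\,ds\le171\,G/\nu_0 .$$

*Proof* Assume first that $S^\circ\succeq I/R$. On the interval,

$$\tau\le\sqrt{\mu/\nu_0}\le R^{-4}e^{-(s-s_1)/2}\le1/(2R).$$

Lemma 2.2 and the bound $G\le R^2/4$ then give

$$\nu_0\le\nu\le2G,\qquad t\le\tfrac18,\qquad Rt\le G,\qquad X\bullet S^\circ\le2G\tau .\tag{6.3}$$

Consequently,

$$\|\tilde X\|_F\le\mathrm{Tr}(\tilde X)\le(2GR+1)\tau\le e^{-(s-s_1)/2}.\tag{6.4}$$

Put

$$\bar X=\frac{X-\mu I}{\tau-\mu},\qquad f=S^\circ\bullet\bar X=\frac{S^\circ\bullet\hat X-t\,\mathrm{Tr}(S^\circ)}{1-t}.$$

By (6.3), $-\frac87G\le f\le\frac{16}7G$. We show that $f$ must grow while $\nu$ stays large.

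The matrix $\bar X-X^\circ$ is orthogonal to all $A_i$, whereas $S-\mu I-(\tau-\mu)S^\circ$ lies in their span. Hence $(S-\mu I)\bullet\bar X'=(\tau-\mu)f'$. Moreover,

$$\tilde S^{-1}=I+\frac{\tau-\mu}{\mu}\,\mathrm{diag}(\bar X,1),\qquad (\tilde S-\mu I)\bullet\mathrm{diag}(\bar X,1)=0 .$$

Differentiate the first identity and take the inner product with $\mu(\tilde S-\mu I)$. By (6.1), the result is $-q+\tilde X\bullet\Theta=(\tau-\mu)^2f'$. Equivalently,

$$\frac{df}{ds}=\frac{\nu}{(1-t)^2}\,\big(q-\tilde X\bullet\Theta\big).\tag{6.5}$$

The first factor lies in $[\nu_0,3G]$, and $\tilde X\bullet\Theta\le(q+\|\tilde X\|_F^2)/2$. Using (6.4), we obtain

$$\frac{df}{ds}\ge\frac{\nu_0q}2-\frac{3G}2e^{-(s-s_1)} .$$

Since $f$ increases by less than $4G$ over the interval, $\int q\,ds\le11G/\nu_0$.

Next, (6.2) gives

$$q\ge\Theta_{NN}^2\ge\Theta_{NN}-\frac14=\frac14-\frac12\,\frac{d\ln\nu}{ds}.$$

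Therefore $s_2-s_1\le44G/\nu_0+2\ln(2G/\nu_0)\le46G/\nu_0$, and

$$\int_{s_1}^{s_2}(1+q)\,ds\le57\,G/\nu_0 .\tag{6.6}$$

Now assume that $X^\circ\succeq I/R$. Exchange $X$ with $S$, $X^\circ$ with $S^\circ$, and the span of the $A_i$ with its orthogonal complement, leaving $\tau$ and $\kappa$ in place. Every relation used above is preserved. The matrix $\Theta$ is replaced by the matrix $\hat\Theta$ that agrees with $I-\Theta$ except for its last diagonal entry, which is $\Theta_{NN}$. So (6.6) holds with $\|\hat\Theta\|_F^2$ in place of $q$. The lemma follows because $1+N-q\le3(1+\|\hat\Theta\|_F^2)$. □

## 7 UPPER BOUNDS

We shall twice use the following observation about symmetric matrices. If $\|W-I\|\le\alpha<1$ and $\|e_1\|_F,\|e_2\|_F\le B$, then

$$(h+e_1)\bullet(W\circ h+e_2)=0\quad\Longrightarrow\quad\|h\|_F\le\frac{4B}{1-\alpha}.\tag{7.1}$$

Indeed, expanding the product gives $(1-\alpha)\|h\|_F^2\le3B\|h\|_F+B^2$.

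**LEMMA 7.1.** *The predictor step of Algorithm PC from a point of $\mathcal N(\alpha)\cap\mathcal M(\mu)$ has length $\bar\theta=\Omega(1/\chi(\mu))$.*

*Proof* Put

$$u=\tilde X^{-1/2}\tilde U\tilde X^{-1/2},\qquad v=\tilde X^{1/2}\tilde V\tilde X^{1/2}/\mu,\qquad W=\tilde X^{1/2}\tilde S\tilde X^{1/2}/\mu .$$

Then $\delta=\|uv\|_F$, and (2.3a), (2.3b) become $v=-W-W\circ u$.

Both $(\tilde X+\tilde U,\tilde S+\tilde V)$ and $(\tilde X(\mu)-\mu\tilde X'(\mu),\ \tilde S(\mu)-\mu\tilde S'(\mu))$ belong to $\mathcal H_0$. Let $(D_X,D_S)$ be the first pair minus the second, and put

$$d_X=\tilde X^{-1/2}D_X\tilde X^{-1/2},\qquad d_S=\tilde X^{1/2}D_S\tilde X^{1/2}/\mu .$$

Then $d_X\bullet d_S=0$. By Lemma 2.1, the Frobenius norms after these two scalings are at most $\Gamma\|\cdot\|_{\tilde X(\mu)}$ and $\Gamma\|\cdot\|_{\tilde S(\mu)}$, respectively. In the corresponding local norms:

- $\tilde X-\tilde X(\mu)$ and $\tilde S-\tilde S(\mu)$ have size at most $\Gamma$;
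- $\tilde X(\mu)-\mu\tilde X'(\mu)$ and $\mu\tilde S'(\mu)$ have size $\sqrt q$;
- $\mu\tilde X'(\mu)$ and $\tilde S(\mu)-\mu\tilde S'(\mu)$ have size $\sqrt{N-q}$.

If $q\le N-q$, take $h=I+u$, so that $v=-W\circ h$. Otherwise take $h=u$, so that $W+v=-W\circ h$. In both cases

$$\|d_X-h\|_F=O(\chi),\qquad \|d_S+W\circ h\|_F=O(\chi).$$

By (7.1), $\|h\|_F=O(\chi)$. In either case one of $u,v$ has Frobenius norm $O(\chi)$ and the other has spectral norm $O(\chi)$. Thus $\delta=O(\chi^2)$, and (2.7) completes the proof. □

**THEOREM 7.2.** *Let Assumption A hold and let $0<\epsilon\le1$. Whether or not a solution exists, the test (2.5) is passed*

*(i) by Algorithm PC within $O\big(\sqrt n\ln(R\epsilon_0/\epsilon)+nG/\epsilon\big)$ iterations;*

*(ii) by Algorithm SS within $O\big(\sqrt n\ln(R\epsilon_0/\epsilon)+n^{3/2}G/\epsilon\big)$ iterations.*

*On $\mathcal T_n$ these bounds are $O(n/\epsilon)$ and $O(n^{3/2}/\epsilon)$, respectively.*

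*Proof* Put $\Gamma=\Gamma(\max\{\beta,0.3\})$ and $\nu_0=\epsilon/(e\Gamma^6N)$. Unless it stops earlier, either algorithm reaches an index $k_1=O(\sqrt n\ln(R\epsilon_0/\epsilon))$ with

$$\mu_{k_1}\le\min\{\epsilon/\epsilon_0^2,\ \nu_0R^{-8}\}.$$

Suppose that (2.5) fails for $k_1\le k\le K$. Then $\nu_k>\epsilon/N$ for these $k$. Indeed, $\nu_k\le\epsilon/N$ would also give $\epsilon_1t_k\le\epsilon_0\sqrt{\mu_k\nu_k}\le\epsilon$.

We claim that $\nu(\mu)\ge\nu_0$ whenever $\mu_{k+1}\le\mu\le\mu_k$ and $k_1\le k<K$.

For Algorithm SS, Lemma 2.1 gives $\nu(\mu_k)\ge\epsilon/(\Gamma^2N)$. One step increases $s$ by at most $1/\sqrt N$, so the claim follows from (6.2).

For Algorithm PC, the value of $\tau$ at the end of the predictor step is at most $\Gamma^2\tau_{k+1}$, by Lemma 2.1. Thus $\tau^2\le\Gamma^4N\mu/\epsilon$ at both ends of the predictor segment. Since $\tau$ and $\mu$ are affine along the segment, this convex inequality holds on all of it. The segment lies in $\mathcal N(\beta)$, so Lemma 2.1 gives $\tau(\mu)^2\le\Gamma^6N\mu/\epsilon$. This proves the claim.

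Lemma 6.2 now yields

$$\int_{\ln(1/\mu_{k_1})}^{\ln(1/\mu_K)}\chi^2\,ds=O(nG/\epsilon).\tag{7.2}$$

Each step of Algorithm SS increases $s$ by at least $0.3/\sqrt N$. As $\chi\ge1$, this proves (ii).

By Lemma 7.1, iteration $k$ of Algorithm PC increases $s$ by at least $c_1/\chi_k$, where $\chi_k=\chi(\mu_k)$ and $c_1>0$ is a constant. By Lemma 6.1 and $\chi^2\ge\chi$, its contribution to (7.2) is at least

$$\int_0^{c_1/\chi_k}\frac{da}{\chi_k^{-1}+6a}=\frac16\ln(1+6c_1).$$

This proves (i). The last assertion follows from (2.9). □

Theorems 5.2 and 7.2 together establish the table in Section 1.

## 8 COMPARISON WITH A NON-HOMOGENEOUS ALGORITHM

Consider the infeasible predictor-corrector algorithm of [12], started at $(X,y,S)=(I,0,I)$. We use the following facts [12, Lemma 2.5 and Theorem 2.6].

Its $k$-th iterate has $X,S\succ0$, is feasible for the $t_k$-shifted problem, and satisfies

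$$\|X^{1/2}SX^{1/2}-t_kI\|_F\le\alpha t_k,\qquad t_0=1,\qquad t_{k+1}=(1-\bar\theta_k)t_k .$$

The predictor direction $(U,V)$ solves the HKM equation (2.3a) with $\xi=0$, and $(X+U,S+V)$ satisfies the linear equations of (P) and (D). The steplength obeys (2.7) with $\delta=\|X^{-1/2}UVX^{1/2}\|_F/t_k$.

**THEOREM 8.1.** *With $\epsilon$ and $r$ as in Theorem 4.2, this algorithm finds an $\epsilon$-approximate solution of $(P_r)$ in $O(\ln^2(1/\epsilon))$ iterations.*

*Proof* An iterate with parameter $t$ has $X\bullet S\le2nt$. By (2.9), it satisfies (1.3) once $t\le\epsilon/(4N)$. Assume that $t>\epsilon/(4N)$, so that $1/(Mt)=O(n)$. We apply Section 3 to the pair $(X,S)$.

By (3.4), $(1+(2r-2)t)\eta\le2+(8r+2)t$, and hence $\eta\le6$. We next bound $\Lambda$.

If $\phi(\eta)\le1$, then $(\eta,4\eta)$ is admissible, and (3.5) gives $\Lambda\le2n+24$.

If $\phi(\eta)>1$, put $\eta'=\eta M/(M-1)$. Then $\phi(\eta')\le(1-\frac1{2M})\phi(\eta)$, so

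$$4\eta'\phi(\eta')^M\le\tfrac{16}{15}e^{-1/2}\Lambda\le\tfrac23\Lambda .$$

Applying (3.5) to $(\eta',\frac23\Lambda)$ gives $t\Lambda/3\le2nt+6(1+2rt)/(M-1)$.

In both cases $\Lambda=O(n)$. By (3.1) and (3.3), $\mathrm{Tr}(X+S)=O(n)$.

Define $u,v,W$ as in Lemma 7.1, without tildes and with $t$ in place of $\mu$. The matrix $U-t(X^*-I)$ is orthogonal to all $A_i$, and $V-t(C-I)$ lies in their span. So (7.1) applies with $h=u$ and

$$e_1=-tX^{-1/2}(X^*-I)X^{-1/2},\qquad e_2=W+X^{1/2}(C-I)X^{1/2}.$$

Here

$$\|e_1\|_F\le t\,\mathrm{Tr}(X^{-1})\le\frac{\mathrm{Tr}(S)}{1-\alpha},\qquad \|e_2\|_F\le2\sqrt n+3\,\mathrm{Tr}(X).$$

It follows that $\|u\|_F$ and $\|v\|_F$ are $O(n)$. Hence $\delta=O(n^2)$ and $\bar\theta=\Omega(1/n)$. The number of iterations is $O(n\ln(n/\epsilon))$, and $n=O(\ln(1/\epsilon))$. □

By Theorem 4.2(i), Algorithms PC and SS need $\Omega(1/(\epsilon\ln(1/\epsilon)))$ iterations on the same problem.

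## 9 FURTHER REMARKS

The factor $1/\epsilon$ is not inherent in (1.3). It disappears if the shift is fixed in advance, which is the type of regularization studied in [16]. Under Assumption A, take $t=\epsilon/(2\epsilon_0)$. The matrices $X^t=(1-t)X^\circ+tI$ and $S^t=(1-t)S^\circ+tI$ are strictly feasible for the $t$-shifted problem. That problem therefore has a solution $(X^*,y^*,S^*)$. From $(X^t-X^*)\bullet(S^t-S^*)=0$ we get

$$t\,\mathrm{Tr}(X^*+S^*)\le X^t\bullet S^t\le(R+n)^2 .$$

By (1.4), solving the shifted problem to accuracy $\epsilon/2$ takes $O(\sqrt n\ln(R\epsilon_0/\epsilon))$ iterations. The result satisfies (1.3) for the original data.

Condition (1.3) measures backward error only, and the extra work of the homogeneous method on $(P_r)$ does buy something. Take $\eta=1/2$ and $\zeta_j=1$ in the unshifted dual, and take the block diagonal $X$ with $p_j=x_j=w_j=2^{j-2}/(M-1)$ and $z=0$. This is a $(1/M)$-approximate solution with dual value $-1/2$, although the optimal value is $-1/4$. The proof of Lemma 4.1 shows that, for $\epsilon\le1/(16M)$, the test (2.5) is not passed until the dual value is within $O(1/M)$ of $-1/4$.

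Testing the absolute difference of the objective values does not avoid the obstruction. For $(P_r)$ we have $b^Ty-C\bullet X=\kappa+\mu/4$ on $\mathcal M(\mu)$. If $\tau\kappa\ge\omega\mu$, then $|C\bullet X-b^Ty|/\tau\le\epsilon$ forces $\nu\le\epsilon/\omega$. Lemma 4.1 then applies whenever $\epsilon\le\omega/(16NM)$.

We have not closed the gap of $\ln(n/\epsilon)$ between the lower and upper bounds. Nor do we claim that the upper bounds are sharp for $\epsilon<2^{-n/3}$.
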